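\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}

\title{Resonance Widths Determine the Decay Law in the Circular Unitary Model of Chaotic Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask to what extent the decay law of a chaotic compound state is fixed by the widths of its resonances. We consider the circular unitary model (no time-reversal symmetry) with $N$ resonances and $M$ channels, conditioned on an arbitrary list of widths. Suppose that $M$ is fixed and the distribution of the scaled widths tends to $\rho$ as $N\to\infty$. Then the decay law of an individual system converges, weakly and in probability, to an explicit nonlinear functional of $\rho$. The formula holds both before and after the Heisenberg time. After that time the decay is a positive mixture of exponentials, and the distribution of their rates determines $\rho$ among distributions with finite mean. For compact supports, width distributions and normalized rate distributions are in bijection. In the semiclassical limit $1\ll M\ll N$ the decay law is given by a L\'evy--Khintchine formula in terms of $\rho$. In this limit any initial time interval determines $\rho$, the decay is a mixture of exponentials exactly when $\gamma^2\rho(\gamma)\le M$, and the Weisskopf exponential is equivalent to the inverse-square law of widths.
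\end{abstract}
\maketitle

\section{Introduction}

A compound state built of many overlapping resonances can be described in two ways. One may list the poles of the scattering matrix, whose imaginary parts give the resonance widths. Or one may record the decay law, which is the Fourier transform of the two-point correlation function of this matrix. Random matrix theory has supplied both the correlation function \cite{VWZ,FSS} and the width distribution \cite{Haake,FS97}; see \cite{Review} for a recent survey. The link between them is much less clear, because resonance states are not orthogonal and their contributions interfere \cite{SS}.

Sokolov \cite{Sokolov} wrote the decay law as $K(\tau)=\int e^{-\gamma\tau}w(\gamma)\,d\gamma$ and asked how the distribution $w$ of decay rates is related to the distribution $\rho$ of widths. For the unitary class at perfect coupling he found that, after the Heisenberg time, $w$ is positive and can be expressed linearly through $\rho$. This corrected the older rule $w\propto\gamma^2\rho$ (cf.\ \cite{HDM}). Before the Heisenberg time $w$ acquires a singular part. He concluded that the width statistics controls only the late decay and does not directly account for the semiclassical exponential.

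In the standard ensembles, however, both $\rho$ and $K$ are fixed by the number of channels and their coupling. Comparing the two cannot show whether one is a consequence of the other. To decide this, the widths must be varied. We therefore prescribe them at will and let everything else be distributed as the ensemble dictates. Is the decay law then determined, although the positions and residues of the poles remain random? Can the widths be recovered from it?

We answer these questions for the circular unitary model. For many resonances the decay law is determined at all times. The dependence on $\rho$ is nonlinear, so there is no conflict with the formulas of \cite{Sokolov}. Theorem \ref{th:semi} treats many channels. Theorem \ref{th:main}, the main result, gives the decay law for any fixed number of channels and any $\rho$. Theorem \ref{th:rates} gives the decay rates and solves the inverse problem when the mean width is finite.

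Several ingredients are known. The product form of the scattering matrix goes back to Potapov \cite{Potapov}. Simonius \cite{Simonius} and Lyuboshitz \cite{Lyub} used such products for overlapping resonances under postulated statistical assumptions. Our Lemma \ref{le:prod} combines this form with the eigenvalue density of \.Zyczkowski and Sommers \cite{ZS}; a closely related parametrization by independent unit vectors appears in \cite{LQW}. Averages at fixed eigenvalues were used for eigenvector overlaps in \cite{CM}. Lemma \ref{le:perm} is a variant of limit theorems for Mallows-type permutations \cite{Mallows}, and its proof uses the exchange invariance employed in entropic optimal transport \cite{GNB}. All three lemmas are proved below. To our knowledge, neither the decay law at prescribed widths nor its inversion has been obtained before.

\section{Decay law at prescribed widths}

\subsection{The model}

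We use the discrete-time form of chaotic scattering \cite{ZS,FS00}. Let $U$ be Haar distributed on $\mathrm U(N+M)$, and put
\begin{equation}
U=\begin{pmatrix}A&A_{\rm in}\\A_{\rm out}&S_0\end{pmatrix},\qquad
S(z)=S_0+zA_{\rm out}(1-zA)^{-1}A_{\rm in}=\sum_{t\ge0}S_tz^t ,
\end{equation}
where $A$ is $N\times N$. The $M\times M$ matrix $S(z)$ is unitary for $|z|=1$, and $\arg z$ plays the role of energy. The resonances are the eigenvalues $\lambda_n=\exp(-\gamma_n/2N+i\theta_n)$ of $A$. The Heisenberg time is $t_H=N$, so $\gamma_n=\Gamma_nt_H$ and $\tau=t/N$ are the usual dimensionless width and time. Throughout, $p=1/M$.

The decay law of one system, averaged over the entrance channel and summed over the exit channels, is the probability measure
\begin{equation}
K_N=\sum_{t\ge0}p\,\Tr(S_t^\dagger S_t)\,\delta_{t/N}.
\end{equation}
By Parseval's identity its Laplace transform is
\begin{equation}\label{CN}
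C_N(s)=p\,\overline{\Tr S(z)^\dagger S(z)},\qquad z=\sqrt q\,e^{i\alpha},\quad q=e^{-s/N},\quad s>0 .
\end{equation}
The bar denotes the average over $\alpha\in[0,2\pi)$. No ensemble average is involved. The continuation of $C_N$ to $s=i\omega$ is the energy-averaged correlation function. If $C_N(s)$ tends in probability to a nonrandom $C(s)$ for each $s>0$, and $C(0+)=1$, then by the continuity theorem $K_N$ converges weakly in probability to the law with transform $C$.

\subsection{Factorization of the scattering matrix}

Write $\Delta(\lambda)=\prod_{m<n}(\lambda_n-\lambda_m)$.

\begin{lemma}\label{le:prod}
Label the resonances in a uniformly random order. Their density is proportional to $|\Delta(\lambda)|^2\prod_n(1-|\lambda_n|^2)^{M-1}$. Jointly with them, $S$ is distributed as
\begin{equation}\label{prod}
B_1(z)\cdots B_N(z)V,\qquad B_n=1+(b_n-1)v_nv_n^\dagger,\qquad
b_n(z)=\frac{|\lambda_n|-ze^{i\theta_n}}{1-z\lambda_n}.
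\end{equation}
Here the $v_n$ are uniform unit vectors in $\mathbb C^M$ and $V$ is Haar distributed on $\mathrm U(M)$. They are independent of each other and of the resonances.
\end{lemma}

\noindent\emph{Proof.} For a unit vector $e\in\mathbb C^N$ let $\lambda_e=e^\dagger Ae$, and let $A_e$ be the compression of $A$ to $e^\perp$. The eigenlines of $A$ are the zeros of the vector field $Ae-\lambda_ee$ on $\mathbb{CP}^{N-1}$. Its real Jacobian at a zero is $|\det(A_e-\lambda_e)|^2$. Let $\phi(U,e)$ be a continuous function of $U$ and the line through $e$, invariant under unitary changes of basis in $\mathbb C^N$, with compact support in the set (of full measure) where $A$ has simple spectrum. Then, uniformly in $U$,
\[
\sum_{\text{eigenlines}}\phi(U,e)=\lim_{\epsilon\to0}\frac{\rm const}{\epsilon^{2N-2}}
\int\phi(U,e)\,|\det(A_e-\lambda_e)|^2\,\mathbf 1\{\|Ae-\lambda_ee\|<\epsilon\}\,de .
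\]
After averaging over $U$ we may replace $e$ by the first basis vector $e_1$. The indicator then involves only the first column of $U$. In the limit this column becomes $(\lambda,0,\dots,0,\sqrt{1-|\lambda|^2}\,v)$, uniform on the unit sphere of $\mathbb C^{1+M}$. Under this measure $\lambda=|\lambda|e^{i\theta}$ has density proportional to $(1-|\lambda|^2)^{M-1}$, and $v$ is uniform and independent of $\lambda$.

Given this column, $U=U_0(1\oplus U')$ with $U'$ Haar distributed on $\mathrm U(N-1+M)$. For $U_0$ we take the unitary which acts as
\[
\begin{pmatrix}\lambda&-e^{i\theta}\sqrt{1-|\lambda|^2}\\ \sqrt{1-|\lambda|^2}&|\lambda|\end{pmatrix}
\]
on the span of $e_1$ and $v$, and as the identity on its complement. It leaves rows $2,\dots,N$ unchanged, so $A_{e_1}$ is the internal block $A'$ of $U'$. The matrix $S$ is characterized by $U(z\psi,a)=(\psi,S(z)a)$. Applying the two factors of $U$ in turn gives $S=BS'$, with $B$ as in (\ref{prod}) and $S'$ the scattering matrix of $U'$.

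Thus $(\lambda_1,v_1,U')$ has a law proportional to
\[
(1-|\lambda_1|^2)^{M-1}|\det(\lambda_1-A')|^2\,d^2\lambda_1\,dv_1\,dU' .
\]
The weight depends on $U'$ only through the remaining resonances. Induction on $N$, starting from $S=V$ at $N=0$, completes the proof. \hfill$\square$

\medskip
Now fix $\gamma_1\ge\dots\ge\gamma_N>0$. The \emph{ensemble with prescribed widths} is (\ref{prod}) with the phases $\theta_n$ drawn from the density proportional to $|\Delta(\lambda)|^2$. By the lemma, this is the Haar ensemble conditioned on its widths. It depends continuously on the list, and equal widths are allowed. We denote its averages by $\langle\cdot\rangle$. Any statement about the decay law must allow for exceptional systems: if all $v_n$ are parallel, $M-1$ channels are reflected promptly whatever the widths are.

With $z$ as in (\ref{CN}), we have $B_n^\dagger B_n=1-h_\alpha(\lambda_n)v_nv_n^\dagger$, where
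\begin{equation}
h_\alpha(\lambda)=\frac{(1-q)(1-|\lambda|^2)}{|1-z\lambda|^2}\in[0,1].
\end{equation}
Apply the factors of (\ref{prod}) from right to left to a fixed unit vector $a\in\mathbb C^M$. Each $v_n$ is independent of the vector on which $B_n$ acts. Hence, for fixed $z$,
\begin{equation}\label{beta}
\|S(z)a\|^2=\prod_n\bigl(1-h_\alpha(\lambda_n)\xi_n\bigr),
\end{equation}
where the $\xi_n$ are independent of each other and of the phases. Each is distributed as the squared modulus of one coordinate of $v_1$, so $\langle\xi_n\rangle=p$ and $\langle\xi_n^2\rangle\le2p^2$.

\subsection{Average over the resonance positions}

Let $\sigma:\{0,\dots,N-1\}\to\{1,\dots,N\}$ be a random bijection with
\begin{equation}\label{sigma}
\Prob(\sigma)\propto\exp\Bigl(-\sum_{j}\frac jN\,\gamma_{\sigma(j)}\Bigr).
\end{equation}
Denote by $\oint_\gamma$ the uniform average over the circle $|\lambda|^2=e^{-\gamma/N}$.

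\begin{lemma}\label{le:det}
For every bounded measurable function $\phi$ on the unit disk,
\begin{equation}
\Bigl\langle\prod_n\phi(\lambda_n)\Bigr\rangle
=\E\det\Bigl[\oint_{\gamma_{\sigma(j)}}\phi(\lambda)\lambda^{k-j}\Bigr]_{j,k=0}^{N-1}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Expanding only the conjugated Vandermonde determinant gives
\[
|\Delta(\lambda)|^2=\sum_\sigma\prod_j|\lambda_{\sigma(j)}|^{2j}\,\det\bigl[\lambda_{\sigma(j)}^{k-j}\bigr].
\]
Multiply by $\prod_n\phi(\lambda_n)$ and integrate row by row. The choice $\phi=1$ fixes the normalization. \hfill$\square$

\medskip
The Fourier series of the Poisson kernel gives $\oint_\gamma h_\alpha(\lambda)\lambda^d=e^{-id\alpha}c_\gamma(d)$ for $d\in\mathbb Z$, where $d_+=\max(d,0)$ and
\begin{equation}\label{coef}
c_\gamma(d)=\frac{(1-q)(1-e^{-\gamma/N})}{1-qe^{-\gamma/N}}\,q^{|d|/2}e^{-\gamma d_+/N},
\qquad 0\le c_\gamma(d)\le(1-q)q^{|d|/2}.
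\end{equation}
We put $H_{jk}=c_{\gamma_{\sigma(j)}}(k-j)$. These entries lie in $[0,s/N]$, and $\Tr H$ does not depend on $\sigma$.

\section{The semiclassical limit}

The connection between widths and decay is simplest for many channels. Define
\begin{equation}
\Phi_N(s)=p\Tr H=\frac1M\sum_{n=1}^N\frac{(1-e^{-s/N})(1-e^{-\gamma_n/N})}{1-e^{-(s+\gamma_n)/N}} .
\end{equation}

\begin{theorem}\label{th:semi}
In the ensemble with prescribed widths, for all $N$, $M$, $s>0$ and all lists of widths,
\begin{equation}\label{bound}
\bigl\langle|C_N(s)-e^{-\Phi_N(s)}|^2\bigr\rangle\le 4/M .
\end{equation}
Let $M\to\infty$ and $M/N\to0$, and let the empirical distribution of the numbers $\gamma_n/M$ converge weakly to a probability measure $\nu$ on $(0,\infty)$. Then the decay law in the variable $x=M\tau$ converges weakly in probability to the law $K^\nu$ given by
\begin{equation}\label{LK}
\int e^{-sx}K^\nu(dx)=e^{-\Phi(s)},\qquad
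\Phi(s)=\int\frac{sy}{s+y}\,\nu(dy)=\int_0^\infty(1-e^{-sx})\,n(x)\,dx,
\end{equation}
where $n(x)=\int y^2e^{-yx}\nu(dy)$. Moreover:

(i) The restriction of $K^\nu$ to any interval $[0,\epsilon)$ determines $\nu$.

(ii) Apart from a possible atom at zero, $K^\nu$ is a positive mixture of exponentials if and only if $y^2\nu(dy)\le dy$.

(iii) For $0<T\le1$, one has $K^\nu=(1-T)\delta_0+T^2e^{-Tx}dx$ if and only if $\nu(dy)=y^{-2}dy$ on $T<y<T/(1-T)$.
\end{theorem}

\noindent\emph{Proof.} The bound is trivial for $M=1$, so let $M\ge2$. Since $C_N(s)$ is an average of quantities $Y=\|S(z)a\|^2$, it suffices to prove (\ref{bound}) for $Y$. Write $h_n=h_\alpha(\lambda_n)$ and $W=\sum_nh_n\xi_n$. By rotation invariance we may take $\alpha=0$. Lemma \ref{le:det} with $\phi=1+\epsilon h_0$ gives, in the first two orders in $\epsilon$,
\[
\Bigl\langle\sum_nh_n\Bigr\rangle=\Tr H,\qquad
\Bigl\langle\sum_{n\ne m}h_nh_m\Bigr\rangle=(\Tr H)^2-\E\Tr H^2\le(\Tr H)^2 .
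\]
Therefore $\langle W\rangle=\Phi_N$ and $\operatorname{Var}W\le2p^2\langle\sum h_n^2\rangle\le2p\Phi_N$. By convexity, $|e^{-W}-e^{-\Phi_N}|\le|W-\Phi_N|(1-e^{-\Phi_N})/\Phi_N$ for $W\ge0$. Since $(1-e^{-x})^2\le x/2$, we get
\[
\langle|e^{-W}-e^{-\Phi_N}|^2\rangle\le p .
\]
Next, (\ref{beta}) gives $0\le e^{-W}-Y\le1$. At fixed phases the mean of $Y$ is $\prod(1-ph_n)$, and that of $e^{-W}$ is at most $\prod(1-ph_n+p^2h_n^2)$. The latter factors lie between $3/4$ and $e^{-ph_n/2}$. With $\Sigma=p\sum h_n$, the two products therefore differ by at most $\frac43p\Sigma e^{-\Sigma/2}\le p$. Hence $\langle|e^{-W}-Y|^2\rangle\le p$, and the triangle inequality proves (\ref{bound}).

The quantity $\Phi_N(Ms)$ is the empirical mean of a function of $y=\gamma_n/M$ which is bounded by $s$ and tends locally uniformly to $sy/(s+y)$. This proves (\ref{LK}).

(i) Differentiating (\ref{LK}) gives $xK^\nu=K^\nu*(xn)$. Suppose that two such laws agree on $[0,\epsilon)$. Then the convolution of their common distribution function with $x(n_1-n_2)$ vanishes on $(0,\epsilon)$. This distribution function is positive for all $x>0$, because $\Phi(s)=o(s)$ as $s\to\infty$. Titchmarsh's convolution theorem gives $n_1=n_2$ on $(0,\epsilon)$. By analyticity $n_1=n_2$ everywhere, so $\nu_1=\nu_2$.

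(ii) The law is a mixture exactly when $e^{-\Phi(s)}=c+\int w(dy)/(s+y)$ with $c\ge0$, $w\ge0$. A function positive on $(0,\infty)$ and analytic off $(-\infty,0]$ has this form if and only if its imaginary part is nonpositive in the upper half-plane (\cite{SSV}, Chap.~7). In that half-plane
\[
\operatorname{Im}\Phi(s)=\int\frac{\operatorname{Im}s}{|s+y|^2}\,y^2\nu(dy)
\]
is positive and continuous, with infimum zero. So the condition is $\operatorname{Im}\Phi\le\pi$. It says that the Poisson integral of $y^2\nu(dy)$ is at most one, which is equivalent to $y^2\nu(dy)\le dy$.

(iii) For the stated $\nu$, integration gives $e^{-\Phi(s)}=1-T+T^2/(s+T)$. The converse follows from (i). \hfill$\square$

\medskip
Once (\ref{LK}) is known, part (ii) is Steutel's characterization of mixtures of exponentials (\cite{SSV}, Chap.~9). In the original units its condition reads $\gamma^2\rho(\gamma)\le M$.

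Equation (\ref{LK}) also clarifies the rule $w\propto\gamma^2\rho$. That rule produces $n(x)$, the L\'evy density of the delay, and the decay law is obtained from it by exponentiation. The measure in (iii) is the known many-channel width distribution of the standard ensembles \cite{Haake,FS97}. Thus exponential decay at the Weisskopf rate $\gamma_W=MT$ is a consequence of this width distribution, and of no other.

\section{Decay rates and widths for a fixed number of channels}

Let $\rho$ be any probability measure on $(0,\infty)$, with mean $\bar\gamma\le\infty$. Lemma \ref{le:perm} below shows that there is a positive measure $f$ on $(0,\infty)$, unique up to a factor, such that
\begin{equation}\label{bridge}
\rho=\int_0^1\mu_u\,du,\qquad \mu_u(d\gamma)=\frac{e^{-u\gamma}f(d\gamma)}{Z(u)},\qquad
Z(u)=\int e^{-u\gamma}f(d\gamma)<\infty\quad(u>0).
\end{equation}
Put $g(u)=-Z'(u)/Z(u)$, the mean of $\mu_u$. This function is positive and analytic. It is nonincreasing, since $-g'$ is the variance of $\mu_u$. Also $\int_0^1g=\bar\gamma$, and $\int_1^\infty g=\infty$ because $Z(u)\to0$.

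Cut the half-line $(0,\infty)$ at the points of a Poisson process of intensity $g(u)\,du$. Let $(1-\ell,1+G)$ be the piece which contains the Heisenberg time $u=1$. Mark each piece lying to the left of it independently with probability $1/M$, and let $X$ be the total marked length. The joint law of $X$, $\ell$ and $G$ depends only on $\rho$ and $M$.

\begin{theorem}\label{th:main}
Fix $M\ge1$. For each $N$ prescribe a list of widths, and suppose that $N^{-1}\sum_n\delta_{\gamma_n}\to\rho$ weakly. Then $K_N$ converges weakly in probability to the nonrandom law $K_\rho$ whose tail, for every $\tau\ge0$, is
\begin{equation}\label{main}
Q(\tau):=K_\rho\bigl((\tau,\infty)\bigr)=\Prob(X>\tau)+\frac1M\,\Prob(X+G\le\tau<X+G+\ell).
\end{equation}
\end{theorem}

Two familiar sum rules follow at once. The mean delay is $\E X+p\,\E\ell=1/M$. The number of pieces available for marking is Poisson distributed with mean $\bar\gamma$, so the weight $1-T$ of prompt scattering is
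\begin{equation}\label{MS}
1-T=\Prob(X=0)=e^{-\bar\gamma/M}.
\end{equation}
This is the Moldauer--Simonius relation \cite{Simonius}. In particular, a finite mean width is equivalent to $T<1$.

\begin{theorem}\label{th:rates}
Fix $M\ge1$.

(a) For every $\rho$, the law $K_\rho$ has the density $\int e^{-\gamma\tau}w_\rho(d\gamma)$ on $\tau>1$, where
\begin{equation}\label{w}
w_\rho(d\gamma)=\frac{\gamma^2}{M}\,O(\gamma)\,\rho(d\gamma),\qquad
O(\gamma)=\frac{\E\,[e^{\gamma X}(e^{\gamma\ell}-1)]}{\E\,[e^{\gamma\ell}-1]}\in[1,e^\gamma].
\end{equation}
For no $\rho$ is $K_\rho$ a positive mixture of exponentials on all of $\tau>0$.

(b) If $\rho_0$ and $\rho_1$ have finite means and $w_{\rho_1}$ is proportional to $w_{\rho_0}$, then $\rho_0=\rho_1$. Hence, in this class, $\rho$ is determined by the decay law on any interval after the Heisenberg time, even if its normalization is unknown.

(c) Every nonzero finite positive measure with compact support in $(0,\infty)$ is proportional to $w_\rho$ for exactly one $\rho$.
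\end{theorem}

By (a), the decay density at $\tau>1$ lies between $p\int\gamma^2e^{-\gamma\tau}\rho(d\gamma)$ and the same expression at $\tau-1$. So at late times the old rule is correct up to a shift of at most one Heisenberg time, whatever the widths are.

\section{Derivation of the exact results}

\subsection{General consideration}

We first find the limit of the random measure $\mu^N=N^{-1}\sum_j\delta_{(j/N,\gamma_{\sigma(j)})}$, with $\sigma$ drawn from (\ref{sigma}).

\begin{lemma}\label{le:perm}
The representation (\ref{bridge}) exists for every $\rho$, and $f$ is unique up to a factor. Under the assumption of Theorem \ref{th:main}, $\mu^N\to du\,\mu_u(d\gamma)$ weakly in probability.
\end{lemma}

\noindent\emph{Proof.} Every $\rho$ is a limit of empirical measures, so take a sequence of lists as in the theorem. The marginals of $\mu^N$ are nonrandom and converge. Hence every subsequence has a further one along which $\mu^N$ converges in law to a random measure $\mu$ with marginals $du$ and $\rho$.

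Let $\phi(u,\gamma,u',\gamma')$ be continuous with compact support, and let $\phi^\times$ be $\phi$ with $\gamma$ and $\gamma'$ exchanged. Put
\[
I_\phi(\mu)=\int(\phi-\phi^\times)\,e^{u\gamma+u'\gamma'}\,\mu(du,d\gamma)\,\mu(du',d\gamma').
\]
Exchanging $\sigma(j)$ and $\sigma(k)$ leaves $\Prob(\sigma)e^{(j\gamma_{\sigma(j)}+k\gamma_{\sigma(k)})/N}$ unchanged, and it changes $\mu^N$ by $O(1/N)$ in total variation. Summing over $j,k$, we find $\E[\Psi(\mu^N)I_\phi(\mu^N)]=O(1/N)$ whenever $\Psi$ is a bounded Lipschitz function of finitely many integrals of bounded continuous functions. In the limit $I_\phi(\mu)=0$ almost surely, for a countable dense family of $\phi$ and so for all $\phi$.

Consequently the measure $m=e^{u\gamma}\mu$ satisfies
\[
m(I\times J)\,m(I'\times J')=m(I\times J')\,m(I'\times J)
\]
for relatively compact $J,J'$. It is therefore a product $a(du)f(d\gamma)$. The first marginal of $\mu$ gives $Z(u)a(du)=du$. So $Z$ is finite for almost all $u\in(0,1)$, hence for all $u>0$, and $\mu=du\,\mu_u$. The second marginal gives (\ref{bridge}).

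It remains to prove uniqueness. Let $\mu,\mu'$ be two measures of this form with the same marginals. Both are equivalent to $du\otimes\rho$, and $d\mu'/d\mu=\varphi(u)\psi(\gamma)$ with positive $\varphi,\psi$. For $c>0$ let $I=\{\varphi>c\}$ and $J=\{\psi\ge1/c\}$. Since $\mathbf 1_{I\times J}-\mathbf 1_{I^c\times J^c}=\mathbf 1_I+\mathbf 1_J-1$, equality of the marginals gives
\[
(\mu'-\mu)(I\times J)=(\mu'-\mu)(I^c\times J^c).
\]
The density exceeds one on the first rectangle and is below one on the second. Both rectangles are thus null, which forces $I$ to have length $0$ or $1$. As $c$ is arbitrary, $\varphi$ is constant. The second marginal then gives $\mu'=\mu$. All subsequential limits therefore equal the same nonrandom measure. \hfill$\square$

\subsection{Self-averaging}

Fix $s>0$. By (\ref{beta}), the mean of $C_N(s)$ at fixed phases is
\[
\widehat C_N=\overline{\prod_n\bigl(1-p\,h_\alpha(\lambda_n)\bigr)} .
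\]
We show first that $C_N-\widehat C_N\to0$ in mean square. Let $n_0$ be the number of widths above $N^{1/4}$. By tightness $n_0=o(N)$. Let $C_N'$ be (\ref{CN}) with the factors $B_1,\dots,B_{n_0}$ removed from (\ref{prod}). Since $\overline{h_\alpha(\lambda_n)}=c_{\gamma_n}(0)\le s/N$, we have $0\le C_N'-C_N\le n_0s/N$.

For $n>n_0$, a change of $v_n$ alters $C_N'$ by at most $2\,\overline{|1-b_n|}$. Now
\[
|1-b_n|\le\frac{2(1-|\lambda_n|)}{|1-z\lambda_n|},\qquad \overline{|1-z\lambda_n|^{-1}}=O(\log N),
\]
so the alteration is $O(N^{-3/4}\log N)$. The matrix $V$ drops out of the trace. By the Efron--Stein inequality, the variance of $C'_N$ at fixed phases is $O(N^{-1/2}\log^2N)$, uniformly in the phases. This proves the claim.

We turn to the phases. We use the expansion
\begin{equation}\label{Fred}
\det(1-\mathcal A)=\sum_{m\ge0}\frac{(-1)^m}{m!}\sum_{j_1,\dots,j_m}\det[\mathcal A_{j_ij_l}]_{i,l=1}^m .
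\end{equation}
If all entries of the $N\times N$ matrix $\mathcal A$ are at most $c/N$ in modulus, Hadamard's inequality bounds the $m$th term by $c^mm^{m/2}/m!$. Limits may then be taken term by term.

Rotation invariance and Lemma \ref{le:det} give
\begin{equation}\label{moments}
\langle\widehat C_N\rangle=\E\det(1-pH),\qquad
\langle\widehat C_N^2\rangle=\E\,\overline{\det(1-pH-pH^\alpha+p^2J^\alpha)},
\end{equation}
where
\[
H^\alpha_{jk}=e^{i(j-k)\alpha}H_{jk},\qquad
J^\alpha_{jk}=\sum_{d\in\mathbb Z}e^{-id\alpha}c_{\gamma_{\sigma(j)}}(d)\,c_{\gamma_{\sigma(j)}}(k-j-d).
\]
By (\ref{coef}), the entries of $J^\alpha$ and $HH^\alpha$ are $O(1/N)$. Parseval's identity in $\alpha$ gives the stronger bounds
\[
\overline{|J^\alpha_{jk}|^2}\le(1-q)^4\sum_dq^{|d|}\le\frac{2s^3}{N^3},\qquad
\overline{|(HH^\alpha)_{jk}|^2}=\sum_lH_{jl}^2H_{lk}^2\le\frac{s^4}{N^3}.
\]
Replacing $J^\alpha$ by $HH^\alpha$ therefore changes the $\alpha$-average of each term in (\ref{Fred}) by $O(N^{-1/2})$, uniformly in $\sigma$. After this replacement the determinant factorizes, and $H^\alpha$ is similar to $H$. Thus
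\begin{equation}\label{second}
\langle\widehat C_N^2\rangle=\E\bigl[\det(1-pH)^2\bigr]+o(1).
\end{equation}

As a function of $u=j/N$, $\gamma=\gamma_{\sigma(j)}$ and $u'=k/N$, the entry $NH_{jk}$ is bounded by $s$. It converges locally uniformly to the continuous function
\[
\kappa(u,\gamma;u')=\frac{s\gamma}{s+\gamma}\,e^{-s|u-u'|/2-\gamma(u'-u)_+}.
\]
The $m$th term of (\ref{Fred}) is an integral with respect to $(\mu^N)^{\otimes m}$. We apply Lemma \ref{le:perm} and integrate over the widths row by row. It follows that $\det(1-pH)$ is bounded and converges in probability to
\begin{equation}\label{Cs}
C(s)=\sum_{m\ge0}(-p)^m\!\!\int_{0<u_1<\dots<u_m<1}\!\!\det[\mathcal K(u_i,u_l)]\,d^mu,\qquad
\mathcal K(u,u')=\int\kappa(u,\gamma;u')\,\mu_u(d\gamma).
\end{equation}
Together with (\ref{moments}) and (\ref{second}), this shows that $C_N(s)\to C(s)$ in mean square.

\subsection{The decay law at all times}

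The kernel in (\ref{Cs}) can be written as
\[
\mathcal K(u,u')=\frac{e^{s(u+u')/2}}{Z(u)}\,\psi(\max(u,u')),\qquad
\psi(u)=-\int_u^\infty se^{-sr}Z'(r)\,dr .
\]
For ordered points, subtraction of consecutive rows gives $\det[\psi(\max(u_i,u_l))]=\prod_i(\psi(u_i)-\psi(u_{i+1}))$, with $u_{m+1}=\infty$. Hence
\[
\det[\mathcal K(u_i,u_l)]=\prod_{i=1}^m\int_{u_i}^{u_{i+1}}se^{-s(r-u_i)}\,\frac{-Z'(r)}{Z(u_i)}\,dr .
\]
Let $r(u)$ be the first Poisson cut to the right of $u$. Its density is $-Z'(r)/Z(u)$ on $r>u$. Cuts in disjoint intervals are independent, so the last product equals
\[
\E\Bigl[\mathbf 1\{u_1,\dots,u_m\text{ lie in different pieces}\}\prod_ise^{-s(r(u_i)-u_i)}\Bigr].
\]
For a piece $I$ put $y_I=\int_{I\cap(0,1)}se^{-s(r(u)-u)}du$. The $m$-fold integral in (\ref{Cs}) is then the mean of the $m$th elementary symmetric function of the $y_I$. Since $\sum_Iy_I\le s$, the series can be summed, and $C(s)=\E\prod_I(1-py_I)$.

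The piece containing $1$ has $y_I=e^{-sG}(1-e^{-s\ell})$. Each piece to its left contributes $1-p+pe^{-s|I|}$, which is the average over its mark. Therefore
\begin{equation}\label{Cfinal}
C(s)=\E\Bigl[e^{-sX}\bigl(1-p\,e^{-sG}(1-e^{-s\ell})\bigr)\Bigr].
\end{equation}
In particular $C(0+)=1$, so $K_N$ converges to a probability law $K_\rho$. The Laplace transform of its tail is $(1-C(s))/s$. By (\ref{Cfinal}) this is also the transform of the right side of (\ref{main}). Both functions are right-continuous, so they coincide. Theorem \ref{th:main} is proved. \hfill$\square$

\subsection{Long-time behavior}

The variable $G$ is independent of $(X,\ell)$, and $\Prob(G>x)=Z(1+x)/Z(1)=\int e^{-\gamma x}\mu_1(d\gamma)$ for $x\ge0$. Since $X+\ell\le1$, formula (\ref{main}) gives for $\tau\ge1$
\[
Q(\tau)=p\int e^{-\gamma\tau}L(\gamma)\,\mu_1(d\gamma),\qquad L(\gamma)=\E\,[e^{\gamma X}(e^{\gamma\ell}-1)].
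\]
Differentiation in $\tau$ yields the distribution of rates
\begin{equation}\label{wf}
w_\rho(d\gamma)=p\,\gamma e^{-\gamma}\,\frac{L(\gamma)}{Z(1)}\,f(d\gamma).
\end{equation}
Further, $\Prob(\ell>1-u)=Z(1)/Z(u)$ for $0<u<1$. Hence, by (\ref{bridge}),
\[
\E[e^{\gamma\ell}-1]\,\mu_1(d\gamma)=\gamma f(d\gamma)\int_0^1\frac{e^{-\gamma u}}{Z(u)}\,du=\gamma\,\rho(d\gamma).
\]
This proves (\ref{w}). The bounds on $O$ follow from $0\le X\le1$.

Suppose that $K_\rho$ were a positive mixture on all of $\tau>0$. By uniqueness of Laplace transforms, the mixing measure would be $w_\rho$. The weight of delayed scattering would then be $T=\int\gamma^{-1}w_\rho(d\gamma)\ge\bar\gamma/M$. But (\ref{MS}) gives $T=1-e^{-\bar\gamma/M}<\bar\gamma/M$. This proves Theorem \ref{th:rates}(a).

\subsection{Recovery of the widths}

The inversion rests on a monotonicity property: $L(\gamma)/Z(1)$ decreases when the function $Z$ is increased on $[0,1]$. To establish it, fix $\gamma>0$ and let $g$ be any positive, nonincreasing, integrable intensity on $(0,1]$.

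Define $X(u)$ and $\ell(u)$ like $X$ and $\ell$, with the point $u$ in place of $1$. Put $F(u)=\E e^{\gamma(X(u)+\ell(u))}$ and $D(u)=F(u)-\E e^{\gamma X(u)}$, so that $L(\gamma)=D(1)$. Between cuts $\ell(u)$ grows at unit speed. At a cut it is added to $X(u)$ with probability $p$ and then reset to zero. Therefore
\begin{equation}\label{ode}
F'=\gamma F-(1-p)gD,\qquad D'=\gamma F-gD,\qquad F(0)=1,\quad D(0)=0 .
\end{equation}
Introduce the adjoint system
\[
\tilde F'=-\gamma\tilde F+g\tilde D,\qquad \tilde D'=-(1-p)\gamma\tilde F+g\tilde D,\qquad \tilde F(1)=\tilde D(1)=1 .
\]
The pairing $p^{-1}[(\tilde F-\tilde D)F+(\tilde D-(1-p)\tilde F)D]$ is constant in $u$ and equals $D(1)$ at $u=1$. If $g$ is replaced by $g+\epsilon\dot g$ in (\ref{ode}) only, its derivative becomes $-\epsilon\dot gD\tilde D$, while its value at $u=0$ is unchanged. So the first variation of $L$ is
\begin{equation}\label{var}
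\frac{\dot L}{L}=-\int_0^1\dot g(u)\chi(u)\,du,\qquad \chi=\frac{D\tilde D}{L},\qquad\chi(0)=0,\quad\chi(1)=1 .
\end{equation}

We claim that the absolutely continuous function $\chi$ is nondecreasing. The ratios $y=(1-p)D/F$ and $\tilde y=\tilde D/\tilde F$ satisfy
\[
y'=R(u,y),\qquad \tilde y'=-R(u,\tilde y),\qquad R(u,y)=\gamma(1-p-y)-g(u)\,y(1-y),
\]
with $y(0)=0$ and $\tilde y(1)=1$. Since $R(u,0)\ge0>R(u,1)$, both solutions stay in $[0,1]$, and $\tilde F(u)=\exp\int_u^1(\gamma-g\tilde y)>0$.

The quadratic $R(u,\cdot)$ has exactly one root $y_*(u)$ in $[0,1)$. On $[0,1]$ it is positive below this root and negative above it. As $g$ is nonincreasing, $y_*$ is nondecreasing. Fix $u_0\in(0,1)$. For $u\le u_0$ we have $R(u,\cdot)<0$ above $y_*(u_0)$, so $y$ cannot rise above that level. For $u\ge u_0$ we have $R(u,\cdot)>0$ below $y_*(u_0)$, so $\tilde y$, followed backwards from $u=1$, cannot fall below it. Thus $y\le y_*\le\tilde y$, and
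\[
(D\tilde D)'=\gamma F\tilde F\,(\tilde y-y)\ge0 ,
\]
as claimed.

Now let $\rho_0,\rho_1$ have finite means. Then $g_0,g_1$ are integrable on $(0,1]$ and $Z_i(0)<\infty$. The function $\eta=\log(Z_1/Z_0)$ is absolutely continuous on $[0,1]$ and analytic for $u>0$. Apply (\ref{var}) along $g_t=(1-t)g_0+tg_1$, for which $\dot g=-\eta'$, and integrate by parts. We obtain
\begin{equation}\label{mono}
\frac{L_1(\gamma)}{Z_1(1)}=\frac{L_0(\gamma)}{Z_0(1)}\,e^{-\hat\eta(\gamma)},\qquad
\hat\eta(\gamma)=\int_0^1dt\int_0^1\eta(u)\,d\chi_t(u).
\end{equation}
Here $\hat\eta(\gamma)$ is an average of $\eta$ over an absolutely continuous probability measure.

Suppose that $w_{\rho_1}=c\,w_{\rho_0}$. By (\ref{wf}) and (\ref{mono}), $f_1=c\,e^{\hat\eta}f_0$. Hence
\[
e^{\eta(u)}=c\int e^{\hat\eta(\gamma)}\,\frac{e^{-u\gamma}f_0(d\gamma)}{Z_0(u)},\qquad 0\le u\le1 .
\]
If $\eta$ is not constant, it attains its extreme values on a null set, by analyticity. Then $\min\eta<\hat\eta(\gamma)<\max\eta$ for every $\gamma$. The last identity gives $c>1$ at a maximum point of $\eta$, and $c<1$ at a minimum point. So $\eta$ is constant, $f_1\propto f_0$, and $\rho_1=\rho_0$. Finally, the decay density is analytic for $\tau>1$, so its values on any interval there determine $w_\rho$. This proves (b).

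For (c), let $w$ be supported in a compact interval $J\subset(0,\infty)$. Every probability measure $f$ on $J$ defines $Z$, $g$ and a positive function $L_f$. The map $f\mapsto g$ is continuous from the weak topology into $C[0,1]$. By (\ref{ode}), the map $f\mapsto L_f$ is then continuous into $C(J)$. Send $f$ to the probability measure proportional to
\[
\frac{e^\gamma\,w(d\gamma)}{\gamma L_f(\gamma)} .
\]
This is a continuous map of a compact convex set into itself, and it has a fixed point by the Schauder--Tychonoff theorem. Define $\rho$ from the fixed point by (\ref{bridge}). Then $w_\rho\propto w$ by (\ref{wf}). By (\ref{w}), any other solution is also supported in $J$, so it equals $\rho$ by (b). Theorem \ref{th:rates} is proved. \hfill$\square$

\subsection{Perfect coupling}

As a check, take the width distribution of the standard ensemble at perfect coupling \cite{FS97},
\[
\rho(\gamma)=\frac1{(M-1)!\,\gamma^2}\int_0^\gamma x^Me^{-x}\,dx .
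\]
It has the form (\ref{bridge}) with $f=\gamma^{M-1}d\gamma$. So $g(u)=M/u$ and $\Prob(G>x)=(1+x)^{-M}$. The cuts are scale invariant, which gives $F(u)=\E e^{\gamma u(X+\ell)}$ and $F(u)-D(u)=\E e^{\gamma uX}$. The differential equations (\ref{ode}) still hold for $u>0$. Comparing powers of $u$ in them, we find for $m_k=\E(X+\ell)^k$
\[
m_k=\frac{k+1}{k+M}\,m_{k-1},\qquad \E X^k=\frac{m_{k-1}}{k+M}.
\]
These moments identify the two laws. For $0\le x<1$ they give $\Prob(X>x)=(1-x)^M$ and $\Prob(X\le x<X+\ell)=Mx(1-x)^{M-1}$. Formula (\ref{main}) becomes
\[
Q(\tau)=(1-\tau)_+^M+\int_0^{\min(\tau,1)}\frac{Mx(1-x)^{M-1}}{(1+\tau-x)^{M+1}}\,dx
=\int_{(1/\tau-1)_+}^{1/\tau}\Bigl(\frac v{1+v}\Bigr)^Mdv ,
\]
where we substituted $v=(1-x)/\tau$ and integrated by parts. Hence
\begin{equation}
-Q'(\tau)=\frac{(1+\tau)^{-M}-(1-\tau)_+^M}{\tau^2}.
\end{equation}
This is the decay function of \cite{Sokolov}, summed over the $M$ exit channels. It has been computed here from the width distribution alone, including the term $(1-\tau)_+^M$ which gives rise to the singular part of $w$ in that work.

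\section{Conclusions}

In the circular unitary model with many resonances, the distribution of widths fixes the decay law of a typical system at all times. For a fixed number of channels the law is (\ref{main}). For many channels it is (\ref{LK}), which derives the Weisskopf exponential from the inverse-square distribution of widths. The dependence can be inverted: from arbitrarily early times in the semiclassical limit, and from any interval after the Heisenberg time when $M$ is fixed and the mean width is finite.

The convergence proved here is weak, so it concerns the decay law smoothed in time. We have not proved uniqueness in the inverse problem at fixed $M$ and infinite mean width, which is the case of perfect coupling. We have also not treated Hamiltonian ensembles, channels with prescribed unequal couplings, or time-reversal symmetry. The last of these calls for a different method, since the condition $S=S^T$ couples the vectors in the product (\ref{prod}).

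\begin{thebibliography}{99}
\bibitem{VWZ} J. J. M. Verbaarschot, H. A. Weidenm\"uller, and M. R. Zirnbauer, Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{FSS} Y. V. Fyodorov, D. V. Savin, and H.-J. Sommers, J. Phys. A {\bf 38}, 10731 (2005).
\bibitem{Haake} F. Haake, F. Izrailev, N. Lehmann, D. Saher, and H.-J. Sommers, Z. Phys. B {\bf 88}, 359 (1992); N. Lehmann, D. Saher, V. V. Sokolov, and H.-J. Sommers, Nucl. Phys. A {\bf 582}, 223 (1995).
\bibitem{FS97} Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. {\bf 38}, 1918 (1997).
\bibitem{Review} Y. V. Fyodorov and D. V. Savin, \emph{Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957.
\bibitem{SS} D. V. Savin and V. V. Sokolov, Phys. Rev. E {\bf 56}, R4911 (1997).
\bibitem{Sokolov} V. V. Sokolov, \emph{Decay rate statistics of unstable classically chaotic systems}, arXiv:0711.1640.
\bibitem{HDM} H. L. Harney, F.-M. Dittes, and A. M\"uller, Ann. Phys. (N.Y.) {\bf 220}, 159 (1992); F. M. Izrailev, D. Saher, and V. V. Sokolov, Phys. Rev. E {\bf 49}, 130 (1994).
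\bibitem{Potapov} V. P. Potapov, Trudy Moskov. Mat. Obshch. {\bf 4}, 125 (1955).
\bibitem{Simonius} M. Simonius, Nucl. Phys. A {\bf 218}, 53 (1974); Phys. Lett. B {\bf 52}, 279 (1974).
\bibitem{Lyub} V. L. Lyuboshitz, Phys. Lett. B {\bf 72}, 41 (1977); Sov. J. Nucl. Phys. {\bf 27}, 502 (1978); JETP Lett. {\bf 28}, 30 (1978).
\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, J. Phys. A {\bf 33}, 2045 (2000).
\bibitem{LQW} Z. Lin, Y. Qiu, and K. Wang, \emph{Truncations of random unitary matrices drawn from Hua--Pickrell distribution}, arXiv:2205.07371.
\bibitem{CM} J. T. Chalker and B. Mehlig, Phys. Rev. Lett. {\bf 81}, 3367 (1998); G. Dubach, \emph{On eigenvector statistics in the spherical and truncated unitary ensembles}, arXiv:1908.06713.
\bibitem{Mallows} S. Starr, J. Math. Phys. {\bf 50}, 095208 (2009); S. Mukherjee, Ann. Statist. {\bf 44}, 853 (2016).
\bibitem{GNB} P. Ghosal, M. Nutz, and E. Bernton, J. Funct. Anal. {\bf 283}, 109622 (2022).
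\bibitem{FS00} Y. V. Fyodorov and H.-J. Sommers, JETP Lett. {\bf 72}, 422 (2000).
\bibitem{SSV} R. L. Schilling, R. Song, and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed. (de Gruyter, Berlin, 2012).
\end{thebibliography}
\end{document}
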